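# On the Limits of Markov Random Field Priors for Joint Estimation of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far a prior that links several graphs can lower the sample size needed by the Bayesian neighborhood selection procedure of Lin, Wang, Yang and Zhao (2015). We assume known residual variances, bounded degrees, and a normal slab with a negligible spike. The number of graphs and the signal-to-noise ratios grow more slowly than any power of the number of nodes. The posterior is required to concentrate on the true neighborhoods of all but a vanishing fraction of the nodes. We obtain the sharp threshold for general families of priors. If each edge is present in at least $m$ of $K$ graphs, with $m<K$, the best pairwise Markov random field (MRF) prior needs the fraction $1-(m-1)/(2K-2)$ of the sample size needed by separate estimation. It therefore never saves a factor of two, while the optimal fraction is $1/m$. For fixed $K$, learning the hyperparameters from the data does not help. When $K\to\infty$ and $m/K$ has a limit in $(0,1)$, interactions of order proportional to $\log K$ are necessary and sufficient to come within a factor of two of the optimum. Finally, for fixed $K$ and without the symmetry constraint, thresholding the marginal probabilities of a pairwise posterior succeeds above the fraction $2/m$, even when that posterior concentrates on the wrong graphs.

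*Keywords:* Gaussian Graphical Model; Neighborhood Selection; Markov Random Field; Selection Consistency; Lower Bound.

## 1 Introduction

Gene networks measured in different brain regions and periods of development are expected to share most of their edges, but not all of them. Lin et al. (2015) proposed to estimate such networks jointly. They regress each node on the others under a spike-and-slab prior, and they link the inclusion indicators of the different groups by a pairwise Markov random field (MRF). Building on Narisetty and He (2014), they proved selection consistency for a single graph. The benefit of the MRF was examined by simulation. Our aim is to find how much weaker the signal condition in such a consistency theorem can become when the MRF is used.

Several later papers give sufficient conditions for joint selection. Jalali et al. (2019) proved strong selection consistency for a prior that chooses the subset of groups containing each edge. Gan et al. (2019) used a two-level spike-and-slab prior. Closest to our question, Lee and Cao (2020) proved joint consistency for directed acyclic graphs under a pairwise MRF prior. They showed that signals can be summed across groups when all the graphs are identical and the posterior is restricted to identical graphs, and they noted that the heterogeneous case is difficult. Li and Zhou (2022) treated partial sharing in multi-task regression, with a prior weight for each number of active tasks, and obtained signal conditions that weaken as this number grows. For convex penalties and two tasks, Negahban and Wainwright (2011) found sharp thresholds that depend on the overlap of the supports. We are not aware of a necessary condition specific to MRF priors, or of a sharp threshold for them.

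In this paper, we show that the gain available for identical graphs is almost entirely lost once each edge may be absent from a single group. The reason is simple. Among $p$ candidate neighbors, noise alone produces a log likelihood ratio near $\log p$ in any one group, so the first appearance of an edge must be penalized by $\log p$. The last appearance cannot be rewarded, or the posterior would add the edge to the one group that lacks it. Under a pairwise prior the average penalties for successive appearances lie on a line. Their mean is thus at least $\frac12\log p$, and the data must pay this amount in every group.

We turn this argument into an exact threshold, for known residual variances, bounded degrees and the growth conditions of Section 4. The result covers the procedure with and without its symmetry constraint. We also quantify two remedies: interactions of higher order, and using the marginal probabilities only as scores.

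Section 2 describes the model, and Section 3 the selection criteria. The results are stated in Section 4 and applied to spatial and temporal data in Section 5. Section 6 concludes. Proofs are in the Supplementary Materials.

## 2 Statistical Model and Methods

### 2.1 Bayesian neighborhood selection for multiple graphs

For $k\in[K]=\{1,\dots,K\}$, let $\mathbf X^k$ be independent $n\times p$ matrices with independent $\mathcal N(0,(\Theta^k)^{-1})$ rows and with columns $x^k_1,\dots,x^k_p$. As in the theory of Lin et al. (2015), the residual variances $1/\Theta^k_{ii}$ are known. We scale the variables so that $\Theta^k_{ii}=1$.

In the regression of $x_i^k$ on the other columns, the coefficient of $x_j^k$ has an indicator $\gamma_{kij}$. The coefficient has prior $\mathcal N(0,\tau_0^2)$ if $\gamma_{kij}=0$ and $\mathcal N(0,\tau_1^2)$ if $\gamma_{kij}=1$, where $0\le\tau_0<\tau_1$. Put $v=\tau_1^2-\tau_0^2$. The marginal likelihood $L_i^k(N)$ of a neighborhood $N$ is the density at $x_i^k$ of

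$$\mathcal N\Big(0,\;I+\tau_0^2\sum_{j\ne i}x_j^kx_j^{k\prime}+v\sum_{j\in N}x_j^kx_j^{k\prime}\Big).$$

We call $\gamma^i=(\gamma_{kij})_{k,j}$ the *row* of node $i$, and write $t^i$ for its true value. Let $L_i(\gamma^i)$ be the product of the $K$ marginal likelihoods of the row. The *pattern* of a pair is $S_{ij}=\{k:\gamma_{kij}=1\}$, and its true value is $A_{ij}=\{k:\Theta^k_{ij}\ne0\}$.

### 2.2 Priors on the patterns

Any positive prior on a pattern is proportional to $p^{-c(S)}$ for a *cost* $c$ with $c(\emptyset)=0$. With the same cost for all pairs, the posterior is

$$\Pi(\gamma)\propto\prod_{i}\Big\{L_i(\gamma^i)\prod_{j\ne i}p^{-c(S_{ij})}\Big\}.\tag{1}$$

This is the *unconstrained* version. The *symmetric* version restricts (1) to $S_{ij}=S_{ji}$. Counting the prior once per unordered pair only rescales $c$.

A *family* $\mathcal C$ is a set of costs that contains $0$ and is closed under multiplication by positive constants and under addition of $a|S|$, $a\in\mathbb R$. The MRFs of order $r$ form the family $\mathcal C_r$ of costs that are polynomials of degree at most $r$ in the indicators $1\{k\in S\}$. Thus $\mathcal C_1$ gives separate estimation, and $\mathcal C_K$ contains every cost. The family $\mathcal C_2$ contains all pairwise MRFs, with any interaction graph and with weights of either sign.

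For spatial and temporal data, the groups are the elements of $B\times T$. The prior of Lin et al. (2015) has cost

$$c(S)=a|S|+b_s\,\partial_s(S)+b_t\,\partial_t(S),\qquad a\in\mathbb R,\quad b_s,b_t\ge0.\tag{2}$$

Here $\partial_s(S)$ counts the pairs of loci at a common time with exactly one member in $S$. The term $\partial_t(S)$ does the same for adjacent times at a common locus. Their parameters are $(\eta_1,\eta_s,\eta_t)=(-a,b_s,b_t)\log p$. We denote this family by $\mathcal C_{ST}\subseteq\mathcal C_2$.

## 3 Model selection

We measure the error of the posterior by

$$R=\frac1p\sum_{i=1}^p\Pi(\gamma^i\ne t^i).$$

The posterior is *consistent* on a class $\mathcal P$ of true models if $\sup_{\mathcal P}\mathbb E R\to0$. This is the criterion of Theorem 1 in Lin et al. (2015), averaged over nodes. It is weaker than concentration on the whole collection of true graphs. Our lower bounds therefore apply to that stronger criterion too, while our upper bounds concern $R$ only.

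One may instead select the indicators whose marginal probabilities $\Pi(\gamma_{kij}=1)$ exceed a threshold. This rule underlies the ROC curves of Lin et al. (2015), and we treat it in Theorem 4.

## 4 Theoretical Properties

Let $\mathcal A$ be a nonempty collection of nonempty subsets of $[K]$. It lists the patterns that a true edge may have. Both $K$ and $\mathcal A$ may change with $p$. The constants $\lambda>0$, $d\ge1$ and $M>1$ are fixed. Our conditions are as follows.

- **(A)** $p\to\infty$, $n/\log p\to\infty$, $\log K=o(\log p)$, and $n\kappa^2=2\lambda\log p$.
- **(B)** Every $A_{ij}$ is empty or belongs to $\mathcal A$. The union of the graphs has degrees at most $d$. All variances are at most $M$.
- **(C)** For each group, each node $i$ and each set $J$ of its neighbors in that group, $\operatorname{Var}(X_i\mid X_l,\ l\notin J\cup\{i\})\ge1+\kappa^2|J|$.
- **(D)** $|\Theta^k_{ij}|\le\bar\kappa$ for $i\neq j$, where $\bar\kappa\ge\kappa$ and $\log(n\bar\kappa^2)=o(\log p)$.
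- **(E)** $\tau_0$ is nonrandom and $(n+p)\tau_0^2\to0$.

Condition (A) is assumed throughout, and $\mathcal P$ denotes the class defined by (B)–(D). Condition (C) is the minimum signal condition. For $|J|=1$ it says that the partial correlation has magnitude at least $\kappa/\sqrt{1+\kappa^2}$. Condition (D) is automatic, with $\bar\kappa=1$, when $n=p^{o(1)}$. Condition (E) corresponds to the restrictions on the spike in conditions (C) and (G) of Lin et al. (2015). Note that $\lambda$ is the sample size per group in units of $2\kappa^{-2}\log p$.

Define $\lambda^*(\mathcal A,\mathcal C)$ as the infimum of the $\mu\ge0$ for which some $c\in\mathcal C$ satisfies

$$c(S)\ge1\quad\text{for all }S\ne\emptyset,\tag{3}$$

$$c(A)-c(S)\le\mu\,|A\setminus S|\quad\text{for all }A\in\mathcal A,\ S\subseteq[K].\tag{4}$$

For $\mathcal C_r$ and $\mathcal C_{ST}$ this is a linear program.

**Theorem 1.** *The following statements hold for both versions of the posterior.*

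*(a) If $\lambda>\limsup\lambda^*(\mathcal A,\mathcal C)$, there are $c\in\mathcal C$ and $\tau_0<\tau_1$ satisfying (E) for which the posterior is consistent on $\mathcal P$.*

*(b) Let $\lambda<\liminf\lambda^*(\mathcal A,\mathcal C)$ and assume (E). For every nonrandom sequence of $c\in\mathcal C$ and $\tau_1>\tau_0$, there are true models in $\mathcal P$ under which $\mathbb P(R\ge1/40)\to1$.*

*(c) If in (b) $K$ is fixed, there are true models in $\mathcal P$ under which, with probability tending to one, $R\ge2^{-K}/40$ simultaneously for all $c\in\mathcal C$ and all $\tau_1>\tau_0$.*

Under a hyperprior on $(c,\tau_1)$, the posterior is a mixture of the posteriors (1). Part (c) therefore covers every such hyperprior, as well as every empirical Bayes choice of $(c,\tau_1)$.

We next record two benchmarks. The impossibility statement is a standard application of Fano's inequality.

**Proposition 1.** *Let $m=\min_{A\in\mathcal A}|A|$. Then $\lambda^*(\mathcal A,\mathcal C_1)=1$ and $\lambda^*(\mathcal A,\mathcal C_K)=1/m$. If $m$ is fixed and $\lambda<1/m$, every estimator $\hat\gamma$ satisfies*

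$$\liminf\ \sup_{\mathcal P}\ \frac1p\sum_i\mathbb P(\hat\gamma^i\ne t^i)\ge\frac{1-m\lambda}2.$$

Our main result places pairwise priors between these benchmarks. Write $\mathcal A_m=\{A\subseteq[K]:|A|\ge m\}$.

**Theorem 2.** *For $1\le m<K$,*

$$\lambda^*(\mathcal A_m,\mathcal C_2)=1-\frac{m-1}{2(K-1)},$$

*whereas $\lambda^*(\mathcal A_K,\mathcal C_2)=1/K$. Moreover, $\lambda^*(\mathcal A,\mathcal C_2)>1/2$ whenever there is a set $U$ of at least two groups such that $U\setminus\{k\}\in\mathcal A$ for every $k\in U$.*

Allowing one exception per edge thus moves the pairwise threshold from $1/K$ to more than $1/2$. The optimal threshold moves only from $1/K$ to $1/(K-1)$. Interactions of higher order close this gap at a geometric rate.

**Theorem 3.** *Let $1\le m<K$, $\rho=m/K$ and $g=(1+\sqrt\rho)/(1-\sqrt\rho)$. If $r\ge2$ and $2(r-1)^2\le K-m$, then*

$$\max\Big\{\frac1m,\ \frac{g^{1-r}}2\Big\}\le\lambda^*(\mathcal A_m,\mathcal C_r)\le\frac1m+\frac{8r^2}{1-\rho}\,g^{2-r}.$$

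*In particular, if $K\to\infty$ and $\rho$ has a limit in $(0,1)$, the least $r$ with $\lambda^*(\mathcal A_m,\mathcal C_r)\le2/m$ is $(1+o(1))\log K/\log g$.*

Changing the slab cannot remove the obstruction.

**Proposition 2.** *Fix $K$, $\mathcal A$ and $\mathcal C$. Replace the spike by a point mass at zero, and the slab by any other symmetric distribution $G$, common to all coefficients. If $\lambda<\lambda^*(\mathcal A,\mathcal C)^2$, neither version of the posterior is consistent on $\mathcal P$. This holds even if $c\in\mathcal C$ and $G$ depend on the data.*

On $\mathcal A_m$ with $m<K$, a pairwise prior with such a slab therefore saves less than a factor of four. This includes heavy-tailed and nonlocal slabs. In contrast, the marginal probabilities can retain information that the posterior does not turn into concentration.

**Theorem 4.** *Fix $2\le m<K$, and let $\mathcal A=\mathcal A_m$ and $\lambda>2/m$. There are $c\in\mathcal C_2$, variances satisfying (E), and a constant $\zeta>0$ such that, for the unconstrained version, the rule*

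$$\hat\gamma_{kij}=1\{\Pi(\gamma_{kij}=1)>1-p^{-\zeta}\}$$

*satisfies $\sup_{\mathcal P}\max_i\mathbb P(\hat\gamma^i\ne t^i)\to0$. For each node, the same posterior concentrates on the row that puts each of its true edges in all $K$ graphs.*

## 5 Examples

### 5.1 Multiple graphs with spatial dependency

Let $|T|=1$ and $K=|B|$, so that $\partial_s(S)=|S|(K-|S|)$. The optimal cost in Theorem 2, for $m<K$, is (2) with $a=1/2$ and $b_s=1/(2K-2)$. Hence the family of Lin et al. (2015) is as good on $\mathcal A_m$ as all pairwise priors together. The cost in Theorem 4 also has the form (2). Both choices take $\eta_s$ proportional to $\log p/K$.

### 5.2 Multiple graphs with spatial and temporal dependency

Let $1\le\ell\le|T|$ and $|B|\ge2$. Suppose that each edge is present in all loci during a nonempty set of times $I$. Suppose also that every maximal run of $I$, and of its complement, has length at least $\ell$. Let $\mathcal B$ be the collection of these patterns $B\times I$. Let $\mathcal B'$ consist of the same patterns with at most one group removed.

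**Corollary 1.** *We have*

$$\lambda^*(\mathcal B,\mathcal C_{ST})\le\frac4{|B|\ell},\qquad\lambda^*(\mathcal B',\mathcal C_2)>\frac12,\qquad\lambda^*(\mathcal B',\mathcal C_K)\le\frac1{|B|\ell-1}.$$

With 16 brain regions and $\ell=3$, the three bounds are $1/12$, $1/2$ and $1/47$. These constants describe the limit $p\to\infty$, and they make no prediction for a small network.

## 6 Conclusion

Under (A)–(E), a pairwise MRF prior pools identical graphs optimally. It cannot halve the sample size needed for posterior consistency once an edge may be missing from any one group. For fixed $K$, a two-level prior that first selects an edge and then its groups attains the optimal threshold. Ranking by marginal probabilities comes within a factor of two of that threshold for fixed $K$ in the unconstrained version. Good ROC curves, such as those reported by Lin et al. (2015), are therefore compatible with a posterior that is confident in false edges.

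The lower bounds concern hyperparameters shared by all pairs of nodes. Integrating out a separate random parameter for each pair, as in the prior of Peterson et al. (2015), generally gives a cost outside $\mathcal C_2$. We have not treated unknown residual variances, spikes that violate (E), or samplers based on pseudolikelihood updates.

## Supplementary Materials: Proofs

All inequalities are for sufficiently large $p$. We use $C$ and $c'$ for positive constants that do not depend on $p$, on the node or on the true model.

### S.1 An upper bound for one row

Call a nonrandom row $\bar\gamma^i$ a *reference* if its patterns satisfy $\bar S_{ij}\supseteq A_{ij}$, with $\bar S_{ij}=\emptyset$ whenever $A_{ij}=\emptyset$. The true row is a reference. For any row $\gamma^i$, let $H$ be its Hamming distance from $\bar\gamma^i$, and put

$$u=\sum_j|A_{ij}\setminus S_{ij}|,\qquad f=\#\{j:A_{ij}=\emptyset,\ S_{ij}\ne\emptyset\}.$$

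**Lemma 1.** *Take $v=\bar\kappa^2$ and $\tau_0^2=(np)^{-3}$. Fix $\delta>0$ and define*

$$\xi_i=\log\sum_{\gamma^i}\frac{L_i(\gamma^i)}{L_i(\bar\gamma^i)}\,p^{\lambda u-f-\delta H}\ \ge0.$$

*There is an event $\Omega$ such that $\mathbb P(\Omega)\to1$ and $\mathbb E(\xi_i1_\Omega)\to0$, uniformly over $\mathcal P$, nodes and references.*

*Proof.* Consider one node and one group, and drop the group index. Let $t$ be the true neighborhood and $\bar N\supseteq t$ the reference neighborhood, so that $|\bar N|\le d$.

For $J\subseteq t$, let $e_J\in\mathbb R^n$ hold the residuals of the population regression of $X_i$ on the variables outside $J\cup\{i\}$. Let $s_J$ be their variance, and put $e=e_\emptyset$. Then $e_J-e$ is independent of $e$, and its entries have variance $s_J-1\ge\kappa^2|J|$.

Let $\Omega$ be the event that, for all nodes, groups and sets $J$,

$$\|x_i\|^2\le2Mn,\qquad\|e_J\|^2=(1+o(1))ns_J,\qquad\|e_J-e\|^2\ge(1-o(1))n\kappa^2|J|.$$

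Since $\log(pK)=o(n)$, chi-squared tail bounds give $\mathbb P(\Omega)\to1$ for a suitable nonrandom $o(1)$. The likelihood bounds below are on $\Omega$.

The spike adds a positive semidefinite matrix of trace at most $2Mnp\tau_0^2$ to a covariance matrix that dominates $I$. It changes each $\log L(N)$ by at most $Mnp\tau_0^2(1+2Mn)=o(1)$. Up to this error and a common constant,

$$-2\log L(N)=\log\det(I+v\mathbf X_N'\mathbf X_N)+\min_b\big\{\|x_i-\mathbf X_Nb\|^2+\|b\|^2/v\big\}.$$

For $N=\bar N$, insert the true coefficients and use Hadamard's inequality and (D). This gives

$$-2\log L(\bar N)\le\|e\|^2+d+d\log(1+2Mnv)=\|e\|^2+o(\log p).\tag{5}$$

For a general $N$, put $J=t\setminus N$. Let $P_N$ project onto the span of $x_i-e_J$ and the columns of $\mathbf X_N$. These vectors are functions of the columns outside $J\cup\{i\}$, so they are independent of $e_J$. Given them, $\chi_N=\|P_Ne_J\|^2/s_J$ is chi-squared with at most $|N|+1$ degrees of freedom. We have

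$$-2\log L(N)\ge\|e_J\|^2(1-b_N),\qquad b_N=\frac{\|P_Ne_J\|^2}{\|e_J\|^2}=(1+o(1))\frac{\chi_N}n,\tag{6}$$

where $0\le b_N\le1$.

For $J\neq\emptyset$, the variable $Z_J=e'(e_J-e)/\|e_J-e\|$ is standard normal. For $0<\epsilon<1$,

$$\|e_J\|^2-\|e\|^2\ge(1-\epsilon)\|e_J-e\|^2-Z_J^2/\epsilon.$$

Take $\epsilon=\min\{1/2,\ \delta/(16\lambda d)\}$ and put $W=\sum_{\emptyset\ne J\subseteq t}(Z_J^2/\epsilon-\frac\delta4\log p)_+$. Then $\mathbb EW\le p^{-c'}$, and for all $J\subseteq t$,

$$\|e_J\|^2\ge\|e\|^2+n\kappa^2|J|-\tfrac\delta2\log p-W.$$

Fix $\theta\in(0,1)$ with $\theta(1+\delta/2)>1$. Substitute the last display into (6), and note that $\|e\|^2+n\kappa^2|J|=(1+o(1))n$. Comparison with (5) yields

$$\frac{L(N)}{L(\bar N)}\le p^{-\lambda|t\setminus N|+\delta/2}\exp\Big(W+\frac{\chi_N}{2\sqrt\theta}\Big).$$

Apply this bound in the groups where $N^k\ne\bar N^k$. There are at most $H$ of them. The other groups have likelihood ratio one and contribute nothing to $u$. Hence $\xi_i\le\sum_kW^k+\log Y$ on $\Omega$, where

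$$Y=\sum_{\gamma^i}p^{-f-\delta H/2}\prod_{k:\,N^k\ne\bar N^k}\exp\Big(\frac{\chi^k_{N^k}}{2\sqrt\theta}\Big)\ \ge1.$$

If $N\ne\bar N$, then $|N|+1\le(d+2)|N\triangle\bar N|$, and so

$$\mathbb E\exp(\sqrt\theta\chi_N/2)\le(1-\sqrt\theta)^{-(|N|+1)/2}\le C^{|N\triangle\bar N|}.$$

The groups are independent, and $x\mapsto x^\theta$ is subadditive. Factoring the sum over the patterns $S_{ij}$ gives

$$\mathbb EY^\theta\le\sum_{\gamma^i}p^{-\theta f}(Cp^{-\theta\delta/2})^H\le(1+y)^d(1+p^{-\theta}y)^p,$$

where $y=(1+Cp^{-\theta\delta/2})^K-1=p^{-\theta\delta/2+o(1)}$. By the choice of $\theta$, this bound tends to one. Jensen's inequality now gives $\mathbb E(\xi_i1_\Omega)\le Kp^{-c'}+\theta^{-1}\log\mathbb EY^\theta\to0$. ∎

### S.2 Constraints forced by consistency

Given $A_1,\dots,A_\nu\in\mathcal A$, construct a true model as follows. For each $A_l$, take $\lfloor p/(4\nu)\rfloor$ edges with that pattern, all the edges being vertex-disjoint. Where an edge is present, set $\Theta^k_{ij}=-\beta$ with $\beta=\kappa/\sqrt{1+\kappa^2}$. The remaining $p_0\ge p/2$ nodes are isolated. An endpoint of a present edge has variance $1+\kappa^2$, so this model belongs to $\mathcal P$.

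**Lemma 2.** *Assume (E), and fix $\nu$ and $\delta\in(0,1)$. Put*

$$w=\frac{nv}{1+nv},\qquad\omega=\frac{\log(1+nv)}{2\log p},\qquad\tilde c(S)=\frac{c(S)+\omega|S|}w+\delta|S|.$$

*Under the model above, the following holds with probability tending to one, simultaneously for all costs $c$, all $v>0$ and both versions. If $R<1/(40\nu)$, then $\tilde c$ satisfies (3), and it satisfies (4) for $A_1,\dots,A_\nu$ with $\mu=\lambda+2\delta$.*

*Proof.* Call a pair *simple* if it is a true edge or consists of two isolated nodes.

**Bayes factors.** Let $F^k_{ij}=\log\{L_i^k(\{j\})/L_i^k(\emptyset)\}$. Dropping the group index on the right, the rank-one update formulas give

$$F^k_{ij}=-\frac12\log(1+va)+\frac{vb^2}{2(1+va)},\qquad a=x_j'V^{-1}x_j,\quad b=x_j'V^{-1}x_i,$$

where $V=I+\tau_0^2\sum_{l\ne i}x_lx_l'$. The following estimates hold with probability tending to one, uniformly over groups and simple pairs.

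The squared operator norms of the $\mathbf X^k$ are $O(n+p)$, so $\|V-I\|=o(1)$ by (E). All columns have squared length $(1+o(1))n$, so $a=(1+o(1))n$. Also $x_i=\beta_0x_j+e$, where $\beta_0\in\{0,\beta\}$ and $e$ is standard normal and independent of the other columns. Conditional normal tail bounds give

$$x_i'x_j=O(\sqrt{n\log p}),\qquad b-x_i'x_j=o(\sqrt{n\log p}).$$

Finally, $(1+va)/(1+vn)=1+w\cdot o(1)$. Therefore, uniformly in $v$ as well,

$$\frac{F^k_{ij}}{\log p}=-\omega+w\{z^k_{ij}+o(1)\},\qquad z^k_{ij}=\frac{(x_i^{k\prime}x_j^k)^2}{2n\log p}\ge0.\tag{7}$$

**Changing one pattern.** Call node $i$ *bad* if $\Pi(\gamma^i\ne t^i)>1/4$. If $R<1/(40\nu)$, fewer than $p/(10\nu)$ nodes are bad.

Take a simple pair with no bad node and with true pattern $A$, possibly empty. The event that both rows are correct has posterior probability at least $1/2$. Changing $S_{ij}$ and $S_{ji}$ to some $S\ne A$ maps this event injectively into its complement and preserves symmetry. It multiplies the probability of every configuration in the event by the same factor, which must therefore be at most one. Thus

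$$2\{c(A)-c(S)\}\log p\le\sum_{k\in A\setminus S}(F^k_{ij}+F^k_{ji})-\sum_{k\in S\setminus A}(F^k_{ij}+F^k_{ji}).\tag{8}$$

By (7), this implies

$$\tilde c(A)-\tilde c(S)\le\sum_{k\in A\setminus S}\{z^k_{ij}+\delta+o(1)\}-\sum_{k\in S\setminus A}\{z^k_{ij}+\delta-o(1)\}.\tag{9}$$

**True edges.** For $k\in A_{ij}$, we have $x_i'x_j=\beta\|x_j\|^2+\|x_j\|Z$ with $Z$ standard normal. On the event controlling the lengths, $z_{ij}^k>\lambda+\delta/2$ requires $Z^2\ge c'\log p$. Since $K=p^{o(1)}$, Markov's inequality shows the following with probability tending to one. For each $l$, at least half of the edges constructed for $A_l$ have $z_{ij}^k\le\lambda+\delta/2$ for all $k\in A_l$. These disjoint edges outnumber the bad nodes, so one of them has no bad endpoint. For this edge, (9) gives (4) with $\mu=\lambda+2\delta$.

**Isolated nodes.** For each $k$, form an auxiliary graph on the isolated nodes. Join two nodes if the squared cosine between their columns in group $k$ is at least $(2-\delta)\log p/n$. The squared cosine has the $\mathrm{Beta}(1/2,(n-1)/2)$ distribution. Since $\log p=o(n)$, a pair is joined with probability $p^{-1+\delta/2+o(1)}$.

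By rotation invariance, each degree is binomial, with mean $D=p^{\delta/2+o(1)}$. With probability tending to one, all degrees in all $K$ auxiliary graphs are $(1+o(1))D$. Each graph then has at least $(1+o(1))pD/4$ edges, and at most $(1+o(1))pD/10$ of them meet a bad node. For every $k$, some pair with no bad node therefore has $z_{ij}^k\ge1-\delta/2-o(1)$. Applying (9) with $A=\emptyset$ gives $\tilde c(S)\ge1$ for all $S\ni k$.

None of the high-probability events used above depends on $c$ or $v$. ∎

### S.3 Proof of Theorem 1

(a) Choose $\delta>0$ with $\limsup\lambda^*<\lambda-4\delta$. Let $c_0\in\mathcal C$ satisfy (3) and (4) with $\mu=\lambda-4\delta$. Use $c(S)=c_0(S)+2\delta|S|$ and the variances of Lemma 1. Then $c(S)\ge1+2\delta|S|$ for $S\ne\emptyset$, and

$$c(A)-c(S)\le\lambda|A\setminus S|-2\delta|A\triangle S|\qquad(A\in\mathcal A).$$

Take the true rows as references. The prior ratio of a row to the true row is at most $p^{\lambda u-f-2\delta H}$. Let $\mathcal G$ be the true array and $H(\gamma)$ the total Hamming distance from it. Then

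$$\sum_\gamma\Pi(\gamma)p^{\delta H(\gamma)}\le\sum_\gamma\frac{\Pi(\gamma)}{\Pi(\mathcal G)}p^{\delta H(\gamma)}\le\exp\Big(\sum_i\xi_i\Big).$$

This also holds for the symmetric version, whose middle sum has the same terms over a smaller set. By Jensen's inequality,

$$R\le\frac1p\sum_\gamma\Pi(\gamma)H(\gamma)\le\frac{\sum_i\xi_i}{\delta p\log p}.$$

Since $R\le1$, Lemma 1 gives $\mathbb ER\to0$ uniformly.

(b) Choose $\delta\in(0,1)$ with $\lambda+2\delta<\liminf\lambda^*$. The cost $\tilde c$ is nonrandom and belongs to $\mathcal C$. It must violate (3), or violate (4) with $\mu=\lambda+2\delta$. Let $A_1$ be the pattern in a violated inequality (4), or any member of $\mathcal A$ if (3) fails. Apply Lemma 2 with $\nu=1$.

(c) Apply Lemma 2 with the same $\delta$ and $\nu=2^K$, listing all of $\mathcal A$ with repetitions. No $\tilde c\in\mathcal C$ satisfies all the resulting inequalities. ∎

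### S.4 Proof of Proposition 1

A linear cost satisfying (3) has $c(A)\ge|A|$. Taking $S=\emptyset$ in (4) forces $\mu\ge1$, and $c(S)=|S|$ attains this value. For an arbitrary cost, the same inequality gives $1\le c(A)\le\mu|A|$. The value $1/m$ is attained by $c(S)=1\{S\ne\emptyset\}$.

For the last claim, put $h=\lfloor p/2\rfloor$. Match $h$ nodes to $h$ other nodes by a uniformly random bijection $\sigma$. Give each edge the same pattern of size $m$ and the weight used in Section S.2. Comparison with independent columns of the same variances bounds the mutual information:

$$I(\sigma;\mathbf X)\le\tfrac12hmn\log(1+\kappa^2)\le hm\lambda\log p.$$

Subadditivity of conditional entropy, and Fano's inequality for each $\sigma(i)$, give

$$\log h!-hm\lambda\log p\le h\log2+\log h\sum_{i\le h}\mathbb P(\hat\gamma^i\ne t^i).$$

Divide by $p\log p$. ∎

### S.5 Proofs of Theorems 2 and 3

We use the symmetrization of Minsky and Papert (1969). For $\mathcal A_m$, the inequalities (3) and (4) are preserved when $c$ is averaged over permutations of $[K]$. A product of $j$ distinct indicators averages to $\binom{|S|}j/\binom Kj$. We may therefore take $c(S)=\phi(|S|)$, where $\phi$ is a polynomial of degree at most $r$ with $\phi(0)=0$. The inequalities become

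$$\phi(j)\ge1\quad(1\le j\le K),\qquad\phi(a)-\phi(j)\le\mu(a-j)_+\quad(m\le a\le K,\ 0\le j\le K),\tag{10}$$

for integers $a$ and $j$.

*Proof of Theorem 2.* Let $r=2$ and $m<K$. The increments $\Delta_j=\phi(j)-\phi(j-1)$ are affine in $j$. By (10), $\Delta_1\ge1$. The case $(a,j)=(K-1,K)$ gives $\Delta_K\ge0$. Hence $\Delta_j\ge(K-j)/(K-1)$, and

$$\mu\ge\frac{\phi(m)}m\ge1-\frac{m-1}{2(K-1)}.$$

Conversely, $\phi(j)=j/2+j(K-j)/(2K-2)$ has increments exactly $(K-j)/(K-1)$. It is nondecreasing and concave on $\{0,\dots,K\}$. For $j<a$ and $a\ge m$, its slope from $j$ to $a$ is at most $\phi(a)/a\le\phi(m)/m$. So it satisfies (10) with the stated value.

For $m=K$, the polynomial $\phi(j)=j(K+1-j)/K$ satisfies (10) with $\mu=1/K$. Proposition 1 shows that this is optimal.

For the last claim, restrict $c$ to subsets of $U$ and average over permutations of $U$. For $m=K-1$, the lower bound above uses only true patterns of size $K-1$. With $|U|$ in place of $K$, it gives $\mu\ge|U|/(2|U|-2)>1/2$. ∎

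*Proof of Theorem 3.* Let $\mathsf T_s$ be the Chebyshev polynomial of degree $s$. We use two classical facts (Rivlin, 1990). If a real polynomial $Q$ of degree at most $s$ has $|Q|\le1$ on $[-1,1]$, then $|Q'|\le s^2$ there, and $|Q(x)|\le\mathsf T_s(x)$ for $x\ge1$. Also

$$\mathsf T_s\Big(\frac{1+\rho}{1-\rho}\Big)=\frac{g^s+g^{-s}}2.$$

**Lower bound.** We pass from integers to an interval by the argument of Ehlich and Zeller (1964), as used by Nisan and Szegedy (1994). Let $\phi$ satisfy (10), and put $Q(x)=\phi(x)/x$. This polynomial has degree at most $r-1$. It satisfies $Q(1)\ge1$, and $0\le Q\le\mu$ at the integers in $[m,K]$.

Let $Q^*$ be the maximum of $|Q|$ on $[m,K]$. On this interval, $|Q'|\le2(r-1)^2Q^*/(K-m)\le Q^*$. Every point is within $1/2$ of an integer, so $Q^*\le\mu+Q^*/2$. Therefore

$$1\le Q(1)\le2\mu\,\mathsf T_{r-1}\Big(\frac{K+m-2}{K-m}\Big)\le2\mu g^{r-1}.$$

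The bound $1/m$ follows from Proposition 1.

**Upper bound.** Put $s=\lfloor(r-1)/2\rfloor$ and

$$q(x)=\mathsf T_s\Big(\frac{K+m-2x}{K-m}\Big),\qquad\psi(x)=\frac{(x-1)q(x)^2}{q(0)^2},\qquad\epsilon=\frac{r^2}{(1-\rho)q(0)^2}.$$

Let $\phi(x)=1+\epsilon x+\psi(x)$. It has degree at most $r$, with $\phi(0)=0$ and $\phi\ge1$ on $[1,K]$.

On $[m,K]$ we have $|\psi'|\le\{1+4s^2/(1-\rho)\}/q(0)^2\le\epsilon$, so $0\le\phi'\le2\epsilon$. For $1\le j\le m$ we have $q(j)\ge q(m)=1$, so $\psi(m)-\psi(j)\le(m-j)/q(0)^2\le\epsilon(m-j)$. It follows that

$$\phi(a)-\phi(j)\le2\epsilon(a-j)_+\qquad(m\le a\le K,\ 1\le j\le K).$$

Since $\phi(1)=1+\epsilon$, we also have $\phi(a)\le1+2\epsilon a\le(1/m+2\epsilon)a$. Thus (10) holds with $\mu=1/m+2\epsilon$. Now use $q(0)^2\ge g^{r-2}/4$.

The last claim follows by comparing each of the two bounds with $2/m$. ∎

### S.6 Proof of Proposition 2

Choose $\delta\in(0,1)$ with $(\lambda+\delta)/(1-\delta)<(\lambda^*)^2\le1$. Use the model of Section S.2 with all patterns in $\mathcal A$. The log Bayes factor is now $F^k_{ij}=F(\|x_j^k\|^2,\ x_i^{k\prime}x_j^k)$, where

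$$F(a,b)=\log\int\cosh(yb)\,e^{-ay^2/2}\,G(dy).$$

This function decreases in $a$, and it is even and strictly convex in $b$. Define

$$\psi(x)=\frac{F(n,x\sqrt{2n\log p})-F(n,0)}{\log p},\qquad c_0(S)=c(S)-\frac{|S|\,F(n,0)}{\log p}.$$

Retain a true edge if both its columns have squared length at least $n$ in the groups of its pattern, and at most $n$ in the others. By the bivariate central limit theorem, this has probability at least $4^{-K}-o(1)$, independently over edges. Retain an isolated node if all its squared lengths are at most $n$. This has probability $2^{-K}+o(1)$ and does not affect the directions of its columns.

With probability tending to one, a positive fraction of each type is retained. The two counting arguments of Lemma 2 then apply to the retained edges and nodes, whenever $R$ is below a positive constant depending only on $K$. Inequality (8) holds for any slab. Together with the monotonicity of $F$, it gives

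$$c_0(S)\ge\psi(\sqrt{1-\delta})>0\quad(S\neq\emptyset),\qquad c_0(A)-c_0(S)\le\psi(\sqrt{\lambda+\delta})\,|A\setminus S|\quad(A\in\mathcal A).$$

Since $\psi$ is convex with $\psi(0)=0$, rescaling $c_0$ yields

$$\lambda^*\le\frac{\psi(\sqrt{\lambda+\delta})}{\psi(\sqrt{1-\delta})}\le\sqrt{\frac{\lambda+\delta}{1-\delta}}.$$

This contradicts the choice of $\delta$. The high-probability events do not depend on $c$ or $G$. ∎

### S.7 Proof of Theorem 4

Put $\alpha=m\lambda/2>1$ and $c(S)=\alpha|S|(K+1-|S|)/K$, and use the variances of Lemma 1. Then $c(S)\ge\alpha$ for $S\ne\emptyset$. Set

$$h=\alpha(K-2)/K>0,\qquad h'=\min\{h+\lambda,\alpha\}>h.$$

For $A\in\mathcal A_m$, define

$$D_A(S)=c(S)-c([K])+\lambda|A\setminus S|=\frac{\alpha(|S|-1)(K-|S|)}K+\lambda|A\setminus S|.$$

The first term on the right is at least $h$ when $2\le|S|<K$. If $|S|=1$, then $D_A(S)\ge\lambda(m-1)\ge\alpha$. If $S=\emptyset$, then $D_A(S)\ge\lambda m-\alpha=\alpha$. Hence $D_A(S)\ge h$ for all $S\ne[K]$, and $D_A(S)\ge h'$ whenever $S\not\supseteq A$.

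Choose $\delta>0$ with $K\delta<\min\{\alpha-1,\ h,\ (h'-h)/3\}$. Let $\bar\gamma^i$ assign the pattern $[K]$ to each true neighbor and $\emptyset$ to every other node. The ratio $\Pi(\gamma^i)/\Pi(\bar\gamma^i)$ equals the corresponding summand in Lemma 1 multiplied by $p^{-E}$, where

$$E=\sum_{j:A_{ij}\ne\emptyset}\big\{D_{A_{ij}}(S_{ij})-\delta(K-|S_{ij}|)\big\}+\sum_{j:A_{ij}=\emptyset,\,S_{ij}\ne\emptyset}\big\{c(S_{ij})-1-\delta|S_{ij}|\big\}.$$

Every term is nonnegative, and $E\ge h'-K\delta$ if $u>0$. Thus $\Pi(\bar\gamma^i)\ge e^{-\xi_i}\to1$ in probability, which proves the last claim.

With probability tending to one, $e^{\xi_i}\le2$ simultaneously for the at most $2^{dK}$ references of node $i$. On this event there are three cases.

1. If $k\in A_{ij}$, then $\Pi(\gamma_{kij}=0)\le2p^{-h'+K\delta}$.
2. If $A_{ij}=\emptyset$, then $\Pi(\gamma_{kij}=0)\ge\Pi(\bar\gamma^i)\ge1/2$.
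3. If $k\notin A_{ij}\ne\emptyset$, let $\check\gamma^i$ be $\bar\gamma^i$ with this indicator set to zero. It is also a reference, so $L_i(\bar\gamma^i)/L_i(\check\gamma^i)\le2p^\delta$. Its prior ratio to $\bar\gamma^i$ is $p^{-h}$. Hence $\Pi(\gamma_{kij}=0)\ge\Pi(\check\gamma^i)\ge p^{-h-\delta}/4$.

The choice $\zeta=(h+h')/2$ separates the first case from the other two. ∎

### S.8 Proof of Corollary 1

In (2), take $a=2/(|B|\ell)$ and $b_t=1/|B|$. A set $S=B\times I'$ then has cost $a|S|+\operatorname{sw}(I')$, where $\operatorname{sw}$ counts the switches between presence and absence. If $S\ne\emptyset$, this cost is at least one, because either there is a switch or $I'=T$. Take $b_s$ so large that every set not of this form costs more than all sets of this form. It remains to check (4) for $A=B\times I\in\mathcal B$ and $S=B\times I'$.

Let $y$ count the maximal runs of $I$, or of its complement, on which $I'$ disagrees with $I$ throughout. Then $y\le|A\triangle S|/(|B|\ell)$. Choose a point of agreement in every other run. Deleting one term of a binary sequence removes at most two switches, so $\operatorname{sw}(I')\ge\operatorname{sw}(I)-2y$. Therefore

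$$c(A)-c(S)\le a(|A|-|S|)+a|A\triangle S|=2a|A\setminus S|.$$

This proves the first bound. The second follows from Theorem 2 with $U=B\times T$, and the third from Proposition 1. ∎
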